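# Twisted Subspace Clustering in Quasi-Polynomial Time from r + 1 Gaussian Measurements per Point, for Well-Conditioned Gaussian Data on Any Arrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

In twisted subspace clustering, points lie on a union of m subspaces of dimension at most r, and each point is seen only through its own underdetermined linear map. Even when the subspaces are known, labelling a point with certainty generally takes r + 1 measurements. We show that this number also suffices to discover the subspaces and label every point correctly, with quasi-polynomially many points and operations. We assume Gaussian points and Gaussian measurement matrices, with polylogarithmic condition numbers, and inverse-polynomial cluster weights. The arrangement is arbitrary. Subspaces may intersect, be nested, or nearly coincide, and their separation enters the cost only through its squared logarithm. Every point may also have its own unknown covariance. For subspaces of equal dimension r seen through p < r measurements, we prove upper and lower bounds showing that each missing measurement costs a polynomial factor in the worst-case number of points, up to the quasi-polynomial overhead.

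## 1 Introduction

A union of subspaces is among the simplest models that describe data of full rank using few parameters per point. When the model is known, this economy lets us reconstruct a point from a handful of linear measurements. In many applications, however, the model has to be learned from those same measurements, and no point is ever seen in full. Wipf et al. (2016) called this subspace clustering with a *twist*. They proposed a Bayesian algorithm that worked well even on heavily overlapping subspaces. This paper asks what can be guaranteed when the subspaces are numerous, high-dimensional and arbitrarily placed.

### 1.1 Problem Description

Let $S_1,\dots,S_m\subset\mathbb R^d$ be distinct subspaces of dimensions $1\le d_k\le r<d$. Each latent point $x_j$ is drawn from one of them, with label $k_j$. We observe matrices $A_j\in\mathbb R^{p\times d}$ and vectors

$$y_j=A_jx_j,\qquad j=1,\dots,n. \tag{1}$$

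The task is to recover the labels, the subspaces and the points.

The critical value is $p=r+1$. If $p\le r$, a generic $A_j$ maps every $r$-dimensional $S_k$ onto $\mathbb R^p$, so all such subspaces explain $y_j$ perfectly. At $p=r+1$, each point supplies a single scalar equation about a subspace whose identity we do not know.

### 1.2 Existing Solutions

One approach is to optimize a global cost. Wipf et al. (2016) state that their marginal likelihood has no bad local minima when every $d_k=1$. For larger dimensions they state that non-increasing paths to a correct solution exist. Neither statement bounds the time needed to find one. Other work establishes identifiability from few measurements (Silva et al., 2011), including from $r+1$ entries per column for generic data (Pimentel-Alarcón & Nowak, 2016).

Algorithms with guarantees are known when $A_j$ selects entries. The neighborhood method of Eriksson et al. (2012) uses on the order of $r\log^2 d$ entries per point, and a number of points exponential in $r$. The order-$t$ lifting of Ongie et al. (2021) treats generic arrangements using roughly $m^{1/t}r$ entries per point.

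Arbitrary arrangements are difficult even without a twist. Guarantees for sparse self-expression restrict the affinity between subspaces (Soltanolkotabi & Candès, 2012). Diakonikolas & Kane (2020) obtain quasi-polynomial time for isotropic Gaussians on hyperplanes. Anderson et al. (2024) allow any dimensions and covariances, as well as outliers, but their bound is triply exponential in a polynomial of the inverse cluster weight. Finally, if each cluster is a single fixed vector, (1) becomes a mixture of linear regressions, which Cao et al. (2026) recently solved in polynomial time.

### 1.3 Overview of Contributions

Section 2 specifies our Gaussian model. There, $\kappa$ bounds the condition numbers of the data and measurement covariances, and $N$ bounds $d$, $\kappa$ and the inverse cluster weights. Section 3 derives two algorithmic tools, Section 4 turns them into a descent procedure, and Sections 5 and 6 prove the theorems. Our contributions in this model are as follows, with $C$ an absolute constant.

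- With $p=r+1$, every arrangement can be clustered exactly from $\exp((\kappa\log N)^C)\log^2(1/\epsilon)$ points, in comparable time (Theorem 1). All subspaces and points are recovered to error $\epsilon$, which can be any number up to a third of the separation between subspaces.
- When all dimensions equal $r$, the subspaces can still be learned for any $1\le p\le r$, at an extra factor $(N^C/\epsilon)^{r+1-p}$. For $m\ge(4r)^4$, some arrangements require $m^{\Omega(r-p)}$ points, whatever the running time (Theorem 2).
- We show that one spare measurement lets us magnify the data around any candidate subspace, at a cost independent of the magnification (Lemma 1).

To our knowledge, no earlier guarantee for (1) covers arbitrary arrangements at a cost subexponential in both $m$ and $r$.

## 2 Model Description

We write $P_L$ for the orthogonal projector onto a subspace $L$, and $Q_L=I-P_L$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. On subspaces of equal dimension we use the metric

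$$\rho(L,S)=\|Q_LP_S\|=\|P_L-P_S\|/\sqrt2 .$$

The *separation* $\Delta$ is the minimum of 1 and all distances between distinct $S_k$ of equal dimension.

The triples $(k_j,\Gamma_j,D_j)$ are drawn independently from one arbitrary unknown law, subject to

$$\kappa^{-1}P_{S_{k_j}}\preceq\Gamma_j\preceq P_{S_{k_j}},\qquad \kappa^{-1}I\preceq D_j^\top D_j\preceq I. \tag{2}$$

Given the triple, $x_j\sim\mathcal N(0,\Gamma_j)$ and $A_j=G_jD_j$, where $G_j$ is an independent $p\times d$ standard Gaussian matrix. We observe $A_j$, the $d\times d$ matrix $D_j$, and $y_j$. Thus both covariances may change from point to point and may depend on the label. The fully observed problem reduces to this one, since we can draw the $G_j$ ourselves.

The algorithm knows $\kappa$ and a number $N\ge\max(d,\kappa,100)$ such that every label has probability at least $1/N$. In particular $m\le N$. We may assume $p\le d$ by discarding rows. Put

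$$\ell=\kappa\log N,\qquad K=2\kappa^2,\qquad w=1/(3N).$$

We count operations on real numbers, allowing elementary functions, spectral decompositions and random draws.

A quantity is *moderate* if it is at most $\ell^{O(1)}$, and *affordable* if it is at most $\exp(\ell^{O(1)})$. All implied constants are absolute. A *trial* is a randomized procedure, with an affordable budget of fresh points and operations, that achieves its goal with probability at least $\exp(-\ell^{O(1)})$. A moderate number of successive trials is again a trial.

A trial may *guess* among affordably many options by choosing one at random. For example, it may guess which case of a proof applies or when a loop should stop. It may also guess, to within 0.1%, a positive number already known up to an affordable factor. Wrong outputs are eliminated in Section 5.

We use one cited estimate (Sankar et al., 2006). For a fixed $q\times q$ matrix $B$ and a standard Gaussian matrix $G$ of that size,

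$$\Pr[\sigma_{\min}(B+G)\le u]\le 2.35\,u\sqrt q. \tag{3}$$

## 3 Algorithm Derivation

We will recover subspaces in order of increasing dimension. Throughout Sections 3 and 4, all subspaces therefore have dimension **at least** $q$. The *target* $S$ is any one of dimension exactly $q$. Unless stated otherwise, $p>q$.

### 3.1 Magnifying the Data

Given a candidate $L$ of dimension $q$, we can combine $q+1$ measurements into one that is almost blind to $L$. This gives access to a reweighted data distribution in which deviations from $L$ are enlarged. Related Fourier and Hermite statistics were used for regression mixtures by Chen et al. (2020) and Cao et al. (2026).

**Lemma 1.** *Let $\dim L=q$ and $\xi\ge N^{-O(1)}$. Put $R=\max(1,1/\xi)$ and $J=P_L+\max(1,\xi)Q_L$. There is a measure $\nu=\int\mathcal N(0,\Sigma)\,d\pi(\Sigma)$ of mass at most one with the following properties. Here $P$ is the projector onto the range of $\Sigma$, and $\tau=\operatorname{tr}(Q_L\Sigma)$.*

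*(a) Every $\Sigma$ has rank at least $q$ and satisfies $P/K\preceq\Sigma\preceq P$.*

*(b) If $\xi\rho(L,S)\le1$, the matrices $\Sigma$ with range $JS$ have mass at least $w$.*

*(c) For $j\ge1$, $\int\tau^j\,d\pi\le\int\|Q_Lx\|^{2j}\,d\nu\le(jR^2)^j$.*

*(d) The mass of $\nu$ is at most $\kappa/(\xi\min_k\|Q_LP_{S_k}\|_{\rm op})$.*

*(e) All moments of $\nu$ up to a prescribed moderate degree can be estimated to a prescribed accuracy $\exp(-\ell^{O(1)})$, with probability $1-\omega$, at cost $\exp(\ell^{O(1)})\log(2/\omega)$. This cost does not depend on $\xi$. If $p\le q$, the same holds with the cost multiplied by $(N^{O(1)}\max(1,\xi))^{q+1-p}$.*

*Proof.* Let $\sigma=\min(1,\xi)N^{-c_0}$ for a large constant $c_0$. For a point $(x,G,D)$ define

$$M=\sigma^2P_L+\xi^2Q_L,\qquad \widetilde M=\sigma^2P_{DL}+\xi^2Q_{DL},\qquad v=\widetilde M^{1/2}Dx.$$

Since $\|v\|^2=\sigma^2\|Dx\|^2+(\xi^2-\sigma^2)\operatorname{dist}(Dx,DL)^2$, (2) gives

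$$\kappa^{-1}x^\top Mx\le\|v\|^2\le x^\top Mx. \tag{4}$$

Let $\nu$ be the law of $x'=Jx/\sqrt\kappa$ after weighting each point by $\exp(-\|v\|^2/2)$.

Given $\Gamma$ and $D$, the weighted law of $x$ is a multiple of a Gaussian on the same subspace, with precision form $x^\top\Gamma^\dagger x+\|v\|^2$. Because $J^2\preceq I+M\preceq2J^2$, this form lies between $\|x'\|^2$ and $K\|x'\|^2$. This proves (a).

On the target, $\mathbb E\|v\|^2\le\sigma^2d+\xi^2\rho(L,S)^2\le2$, so Jensen's inequality gives (b). For (c), use Jensen's inequality, $\|Q_Lx'\|^2\le R^2\|v\|^2$, and $u^je^{-u/2}\le j^j$.

For (d), choose a unit $a\in L^\perp$ with $\|P_{S_k}a\|=\|Q_LP_{S_k}\|_{\rm op}$. By (2) and (4), the mean weight in cluster $k$ is at most

$$\mathbb E\exp\!\big(-\xi^2\langle a,x\rangle^2/(2\kappa)\big)\le\big(1+\xi^2\|P_{S_k}a\|^2/\kappa^2\big)^{-1/2}.$$

It remains to prove (e). Put $q'=\min(q,p-1)$, keep $q'+1$ rows of $G$, and let $U$ have $q'$ orthonormal columns in $DL$. If $q'>0$, discard the point unless $\sigma_{\min}(GU)\ge1/N$. By (3) it is kept with probability at least $3/4$, independently of $(x,D)$.

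Draw $u\sim\mathcal N(0,\sigma^2I_{q'})$. The shortest solution of $(GU)^\top c=u$ has norm at most $N\|u\|$. This is at most $\xi$ outside an exceptional event of probability at most $\exp(-N^{c_0})$. The spare row gives $(GU)^\top$ a null vector, so we can lengthen the solution until $\|c\|=\xi$ exactly. On the exceptional event, use a fixed $c$ of norm $\xi$. Set

$$b=Uu+(I-UU^\top)G^\top c .$$

The matrix $G(I-UU^\top)$ is independent of $GU$ and $u$. Hence, given $(x,D)$, the vector $b$ is Gaussian with variance $\sigma^2$ along $U$ and variance $\xi^2$ in the orthogonal directions.

If $q'<q$, use rejection sampling to reduce the variance from $\xi^2$ to $\sigma^2$ in the remaining $q-q'$ directions of $DL$. The acceptance probability is $(\sigma/\xi)^{q-q'}$, independently of $(x,D,u,GU)$.

Now $g=\widetilde M^{-1/2}b$ is a known standard Gaussian vector, independent of $(x,D)$. Outside the exceptional event $b=G^\top c$, so $\langle g,v\rangle=\langle c,y\rangle$ is also known. The multivariate Hermite polynomials satisfy

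$$\mathbb E_g\big[\mathrm{He}_\alpha(g)\,e^{i\langle g,v\rangle}\big]=(iv)^\alpha e^{-\|v\|^2/2}.$$

By (4), $x'$ is a known linear function of $v$ with operator norm at most $1/\sigma$. Each degree-$t$ moment of $\nu$ therefore has an estimator with second moment at most $V=t!\,(d/\sigma^2)^t$ and bias at most $2\sqrt V\exp(-N^{c_0}/2)$. Since $\ell\le N^2$, a large enough $c_0$ makes the bias negligible. A median of means proves (e). ∎

Properties (a)–(d) do not depend on $c_0$, so this constant can be chosen last. Writing $Q=I-P$, property (a) also gives

$$\operatorname{tr}(P_LQ)\le\operatorname{tr}(Q_LP)\le K\tau,\qquad \|Q-Q_L\|^2\le2K\tau. \tag{5}$$

### 3.2 From Moments to Directions

For polynomials in a variable $z$, write $f\sqsubseteq g$ if $g-f$ is a sum of squares. This relation is preserved by sums, integrals, polynomial substitutions, and multiplication by sums of squares. We use the following standard facts.

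- A nonnegative polynomial is a sum of squares if it is quadratic, univariate, or homogeneous in two variables.
- The Cauchy–Schwarz inequality $\langle f,g\rangle^2\sqsubseteq\|f\|^2\|g\|^2$ holds, by Lagrange's identity.
- If $0\sqsubseteq f\sqsubseteq g$, then $f^j\sqsubseteq g^j$.

By the first fact and convexity, for even $s$ and $\theta>0$,

$$(f+g)^s\sqsubseteq(1+\theta)^sf^s+(1+1/\theta)^sg^s. \tag{6}$$

We also need a form of certifiable hypercontractivity (see Bakshi & Kothari, 2020), whose short proof we include.

**Lemma 2.** *For a square matrix $Y$ with polynomial entries, a standard Gaussian vector $g$, and even $s$,*

$$\mathbb E(g^\top Yg-\operatorname{tr}Y)^s\sqsubseteq s^s\|Y\|^s .$$

*Proof.* We may replace $Y$ by its symmetric part. By Wick's formula, the left side is a sum of at most $(2s-1)!!\le s^s$ products $\prod_i\operatorname{tr}Y^{j_i}$, with $j_i\ge2$ and $\sum j_i=s$. An even number of the $j_i$ are odd. We can thus split $j_i=a_i+b_i$ with $a_i,b_i\ge1$ and $\sum a_i=\sum b_i=s/2$. The product equals

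$$\Big\langle\bigotimes_iY^{a_i},\bigotimes_iY^{b_i}\Big\rangle\sqsubseteq\tfrac12\prod_i\|Y^{a_i}\|^2+\tfrac12\prod_i\|Y^{b_i}\|^2\sqsubseteq\|Y\|^s,$$

where the last step uses Cauchy–Schwarz repeatedly. ∎

Call a unit vector $h$ *aligned* with $z$ if $\langle h,z\rangle\ge\gamma\|z\|$ for a known $\gamma$ with $\ell^{-O(1)}\le\gamma\le1$. The next lemma produces aligned vectors. It draws on norm minimization in list decoding (Karmalkar et al., 2019; Raghavendra & Yau, 2020) and on rounding by random Gaussian directions (Barak et al., 2015).

**Lemma 3.** *Let $F$ be a polynomial of moderate degree in at most $d^2$ variables. Suppose its coefficients have affordable magnitude and can be estimated as in Lemma 1(e). Let $s$ and $\Lambda\ge2$ be known and moderate. Suppose that*

$$F(z)\sqsubseteq\langle\mathcal T_0,z^{\otimes s}\rangle,\qquad\|\mathcal T_0\|\le\Lambda^s,\qquad F(z_*)\ge\Lambda^{-s}$$

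*for some unknown tensor $\mathcal T_0$ and some $z_*$ with $\|z_*\|\le2$. Then a trial finds a vector aligned with $z_*$.*

*Proof.* Estimate $F$ by $\widehat F$. Search for a tensor $\mathcal T$ with $\|\mathcal T\|\le\Lambda^s$ and a sum of squares $f$, minimizing the coefficient norm of $\langle\mathcal T,z^{\otimes s}\rangle-\widehat F-f$. Represent $f$ by a positive semidefinite Gram matrix in the orthonormal Hermite basis. Its trace is the Gaussian mean of $f$, so an affordable bound on the trace retains the solution supplied by $\mathcal T_0$.

This is a convex least-squares problem of affordable size and radius. Projected gradient descent solves it to any accuracy $\exp(-\ell^{O(1)})$ at affordable cost. Evaluating at $z_*$ gives $\langle\mathcal T,z_*^{\otimes s}\rangle\ge\Lambda^{-s}/2$.

Let $u=z_*/\|z_*\|$ and $\gamma=1/(4\Lambda^2)$. Define the *score* of a nonzero tensor $\mathcal A$ of any order as $|\mathcal A(u,\dots,u)|/\|\mathcal A\|$. Scores never exceed 1, and $\mathcal T$ has score at least $\gamma^s$. Put $b=8/\gamma$, and call $\mathcal A$ *ready* if contracting its first index with $u$ gives $\|\mathcal A(u,\cdot)\|\ge\|\mathcal A\|/b$.

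Suppose $\mathcal A$ is not ready. Contract its first index with a standard Gaussian vector $\lambda u+g$, where $g\perp u$. With probability $\exp(-O(b^2))$ we have $\lambda\in[b,2b]$. Independently, by Markov's inequality and symmetry, with probability at least $1/4$ we have both

$$\|\mathcal A(g,\cdot)\|\le2\|\mathcal A\|\quad\text{and}\quad\mathcal A(g,u,\dots,u)\,\mathcal A(u,\dots,u)\ge0.$$

On these events the norm grows by a factor of at most 4, and the value at $u$ grows by a factor of at least $b$. The score thus grows by a factor of at least $2/\gamma$. This cannot happen $s$ times. Guessing the number of contractions, we reach a ready tensor with probability $\exp(-O(sb^2))$.

Given a ready $\mathcal A$, contract all indices except the first with a standard Gaussian tensor. The resulting Gaussian vector $h'$ has $\mathbb E\|h'\|^2=\|\mathcal A\|^2$ and $\operatorname{Var}\langle h',u\rangle\ge\|\mathcal A\|^2/b^2$. With probability at least $0.3-1/16$, both $\langle h',u\rangle\ge\|\mathcal A\|/(2b)$ and $\|h'\|\le4\|\mathcal A\|$. Then $h'/\|h'\|$ is aligned with $z_*$. ∎

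## 4 Cost Function Analysis

We measure progress by the log-determinant cost

$$\Psi(L)=-\log\det(U^\top P_SU)=-\sum_i\log\cos^2\vartheta_i,$$

where $U$ is an orthonormal basis of $L$ and the $\vartheta_i$ are its principal angles with $S$. The algorithm cannot evaluate $\Psi$, but we will show that a trial can decrease it. We first need a starting point at which it is moderate.

### 4.1 Initialization

**Lemma 4.** *A trial finds a $q$-dimensional $L$ with $\Psi(L)\le\ell^{O(1)}$.*

*Proof.* We first show how to halve $\rho=\rho(L,S)$ whenever it exceeds a moderate threshold $\rho_0\ge1$, chosen below. Initially $\rho\le\sqrt d$, so $O(\log N)$ halvings suffice. Guess $R\in[\rho,2\rho]$ and apply Lemma 1 with $\xi=1/R$. Then $J=I$.

*Reduction to finding one direction.* Maintain a symmetric matrix $H_0$, initially $Q_L$, with $\|H_0-Q_S\|\le\sqrt2\rho$. Once this error is at most $\rho/4$, the nearest projector of rank $d-q$ is within $\rho/2$ of $Q_S$. Its kernel is the new $L$.

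Until then, guess $\delta$ within 0.1% of the error, so that $R/9\le\delta\le2R$. For a symmetric matrix variable $z$, put

$$H=H_0+\delta z,\qquad z_*=(Q_S-H_0)/\delta.$$

If $h$ is aligned with $z_*$, replacing $H_0$ by $H_0+\gamma\delta h$ multiplies the squared error by at most $1-\gamma^2/2$. It therefore suffices to construct a polynomial $F$ for Lemma 3.

*The polynomial and its upper bound.* Define

$$\chi=\|H\|^2-2\operatorname{tr}H+(d-q)+d\|H-H^2\|^2+1,$$

which equals 1 at $z_*$. For each component $\Sigma$ we have

$$\|H-Q\|^2=\|H\|^2-2\operatorname{tr}H+\operatorname{tr}Q+2\|HP\|^2+2\langle H-H^2,P\rangle .$$

Here $\operatorname{tr}Q\le d-q$ and $2\langle H-H^2,P\rangle\sqsubseteq d\|H-H^2\|^2+1$. Writing $\mathbb E_\Sigma$ for the mean over $x\sim\mathcal N(0,\Sigma)$, Lemma 1(a) gives

$$\|H-Q\|^2\sqsubseteq\chi+2K\,\mathbb E_\Sigma\|Hx\|^2. \tag{7}$$

Set

$$X=4K\|Hx\|^2/\delta^2,\qquad \zeta=X-\mathbb E_\Sigma X,\qquad C_\Sigma=(Q-H_0)/\delta,$$

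$$\beta=2-2\|z\|^2+2\chi/\delta^2,\qquad Y=4\langle z,C_\Sigma\rangle-\zeta+\beta.$$

Since $\|z\|^2-2\langle z,C_\Sigma\rangle\sqsubseteq\|H-Q\|^2/\delta^2$, (7) implies $1-X\sqsubseteq Y-1$. For any univariate polynomial $\phi$ and any multiple $s$ of 4, it follows that

$$\begin{aligned}(1-X)\phi(X)^2&\sqsubseteq Y^{s/2}\phi(X)^2\sqsubseteq2^{-s}\phi(X)^4+2^sY^s\\&\sqsubseteq2^{-s}\phi(X)^4+6^s\big(4^s\langle z,C_\Sigma\rangle^s+\zeta^s+\beta^s\big).\end{aligned} \tag{8}$$

Because $\Sigma\preceq I$, we have $\|\Sigma^{1/2}H^2\Sigma^{1/2}\|^2\sqsubseteq2\|H^2-Q_L\|^2+2\tau$. Lemmas 2 and 1(c) then give

$$\int\mathbb E_\Sigma\zeta^s\,d\pi\sqsubseteq Z:=(8Ks/\delta^2)^s\big(\|H^2-Q_L\|^s+(sR^2)^{s/2}\big).$$

Define

$$F=\int\big[(1-X)\phi(X)^2-2^{-s}\phi(X)^4\big]d\nu-6^s(Z+\beta^s).$$

This polynomial is computable from moments of $\nu$. By (8), $F\sqsubseteq24^s\int\langle z,C_\Sigma\rangle^s\,d\pi$. By (5), $\|C_\Sigma\|\le(\sqrt{2K\tau}+3R)/\delta$. The majorizing tensor thus has norm at most $(O(\sqrt{Ks}))^s$, by Lemma 1(c).

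*The value at the target.* At $z_*$, the variable $X$ becomes $X_*=4K\|Q_Sx\|^2/\delta^2$. We have $\|Q_Sx\|^2\le2\|Q_Lx\|^2+2\|(Q_S-Q_L)x\|^2$. We also have the Gaussian moment bound $\mathbb E_\Sigma\|(Q_S-Q_L)x\|^{2j}\le(2jR^2)^j$. With Lemma 1(c), these give

$$\int X_*^j\,d\nu\le(K_1j)^j,\qquad K_1=2000K. \tag{9}$$

Let $T_t$ be the Chebyshev polynomial of degree $t$, put $B=24tK_1$, and choose

$$\phi(u)=T_t\Big(\frac{B+1-2u}{B-1}\Big)\Big/\,T_t\Big(\frac{B+1}{B-1}\Big).$$

Then $\phi(0)=1$ and $|\phi|\le1$ on $[0,1]$. The denominator is at least $\frac12e^{2t/\sqrt B}$, and $|T_t(u)|\le(2|u|)^t$ for $|u|\ge1$. Hence

$$|\phi(u)|\le2e^{-2t/\sqrt B}\max\{1,(8u/B)^t\}\qquad(u\ge1).$$

By (9), the negative part of $(1-X_*)\phi(X_*)^2$ has integral at most $16tK_1\exp(-\sqrt{2t/(3K_1)})$. The target contributes at least $w$ to the positive part, since $X_*=0$ on $S$. We now choose three moderate parameters, in this order.

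1. Choose $t$ so that the negative part is at most $w/4$.
2. By (9), $\int\phi(X_*)^4d\nu\le e^{O(t)}$. Choose $s$ so that $2^{-s}\big(2+\int\phi(X_*)^4d\nu\big)\le w/4$.
3. We have $Z(z_*)\le2(648Ks^{3/2}/R)^s$ and $|\beta(z_*)|\le0.01+162/R^2$. Choose $\rho_0$ so that $R\ge\rho_0$ makes both $Z(z_*)$ and $\beta(z_*)^s$ at most $12^{-s}$.

These choices give $F(z_*)\ge w/2\ge2^{-s}$. Lemma 3 applies, so a trial reaches $\rho\le\rho_0$.

*Removing right angles.* Replace an orthonormal basis $U$ of $L$ by $U+N^{-3}G$, with $G$ standard Gaussian. By Markov's inequality and (3), with probability at least $1/2$ the new span has $\rho\le2\rho_0$ and all $\cos\vartheta_i\ge N^{-5}$. In that range $-\log\cos^2\vartheta_i\le20(\log N)\sin^2\vartheta_i$. Hence $\Psi\le80\rho_0^2\log N$. ∎

### 4.2 Descent at Every Scale

**Lemma 5.** *Suppose $0<\Psi(L)\le\ell^{O(1)}$, and we are given $\xi$ with $\frac12\le\xi\sqrt{\Psi(L)}\le1$. Then a trial finds a $q$-dimensional $L'$ with*

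$$\Psi(L')\le\Psi(L)-\ell^{-O(1)}\min\{1,\Psi(L)\}.$$

*Proof.* Write $\Psi=\Psi(L)$. Since this is finite, $S$ is the graph of a linear map $T:L\to L^\perp$, and

$$\rho(L,S)^2\le\Psi=\log\det(I+T^\top T)\le\|T\|^2.$$

If $L'$ is the graph of $W:L\to L^\perp$, comparing the two graph bases gives

$$\Psi(L')-\Psi=\log\det(I+W^\top W)-2\log|\det(I+W^\top T)|. \tag{10}$$

Apply Lemma 1 with the given $\xi$. The number $R$ is moderate. The magnified target $JS$ is the graph of $T'=\max(1,\xi)T$, and $\|T'\|\ge1/2$. Put $\mu=\min(1,1/(2\xi))$, so that

$$\tfrac12\min(1,\sqrt\Psi)\le\mu\le\min(1,\sqrt\Psi).$$

Let $s$ be the least multiple of 4 with $2^s\ge2/w$. Define $\eta<1$ by $2s^{3/2}R\sqrt{2\eta}=1/(8K)$. Then $1/\eta$ is moderate. Guess which of the following cases holds.

**Case 1: $\|T'\|_{\rm op}<\eta$.** Here the error is spread over many directions, and we correct them together. Let $z$ range over matrices with $z=Q_LzP_L$, and put $z_*=T'/\|T'\|$.

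The mean of $x^\top zx$ under a component is $\langle z,B_\Sigma\rangle$, where $B_\Sigma=Q_L\Sigma P_L$ satisfies $\|B_\Sigma\|^2\le\tau$. Also,

$$\|\Sigma^{1/2}z\Sigma^{1/2}\|^4\sqsubseteq\langle Q_L\Sigma Q_L,zz^\top\rangle^2\sqsubseteq\tau^2\|zz^\top\|^2.$$

Using (6) with $\theta=1$, Lemma 2 and Lemma 1(c), we obtain

$$F(z):=\int(x^\top zx)^s\,d\nu-(2s^{3/2}R)^s\|zz^\top\|^{s/2}\ \sqsubseteq\ 2^s\int\langle z,B_\Sigma\rangle^s\,d\pi.$$

The majorizing tensor has norm at most $(2R\sqrt s)^s$.

On $JS$ we have $x^\top z_*x=\|Q_Lx\|^2/\|T'\|$. Since $\|T'\|_{\rm op}\le1$, we have $\operatorname{tr}(Q_LP_{JS})\ge\|T'\|^2/2$. The mean of $x^\top z_*x$ under each target component is therefore at least $\|T'\|/(2K)\ge1/(4K)$. Moreover $\|z_*z_*^\top\|\le\|z_*\|_{\rm op}\le2\eta$. Jensen's inequality now gives

$$F(z_*)\ge w(4K)^{-s}-(8K)^{-s}\ge(8K)^{-s}.$$

Lemma 3 supplies a unit $h$ with $\langle h,T\rangle\ge\gamma\|T\|\ge\gamma\mu$.

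Take $W=\lambda h$ with $\lambda=\gamma\mu/3$, so that $\|W^\top T\|\le\lambda$. The power series of the logarithm gives $\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|^2$ whenever $\|Y\|\le1/2$. Thus (10) is at most $3\lambda^2-2\lambda\gamma\mu=-3\lambda^2$, as required.

**Case 2: $\|T'\|_{\rm op}\ge\eta$.** Here a rank-one correction suffices. We find its two factors in turn.

Let $a_*\in L^\perp$ be a leading left singular vector of $T'$. Then $\|P_{JS}a_*\|^2\ge\eta^2/2$. On $L^\perp$, consider the form $F(z)=\int\langle z,x\rangle^s\,d\nu$. Its tensor has norm at most $(R\sqrt s)^s$, and $F(a_*)\ge w(\eta^2/(2K))^{s/2}$. Lemma 3 supplies a unit $a\in L^\perp$ aligned with $a_*$. In particular $\|T'^\top a\|\ge\ell^{-O(1)}$.

The norm $\|T'^\top a\|$ is also affordable, because $\|T\|^2\le e^\Psi-1$ and $\xi^2\le1/\Psi$. We can therefore guess a moderate $\alpha>0$ such that

$$z_*=-\alpha T'^\top a\in L\quad\text{satisfies}\quad1\le\|z_*\|\le2.$$

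Note that $\alpha a+z_*$ is orthogonal to $JS$. For a variable $z\in L$, put

$$v=\alpha a+z,\qquad\psi_\Sigma=\|v\|^2-v^\top\Sigma v,\qquad\beta=\alpha^2+(1-1/K)\|z\|^2.$$

Let $f=Pa/\|Pa\|$, or $f=0$ if $Pa=0$. The projector $P-ff^\top$ annihilates $a$, so

$$Kv^\top\Sigma v\ge\|Pv\|^2\ge\|(P-ff^\top)z\|^2=\|z\|^2-z^\top E_\Sigma z,$$

where $E_\Sigma=P_LQP_L+ff^\top$. By (5), $\|E_\Sigma\|\le K\tau+1$. These inequalities are quadratic in $z$, so $0\sqsubseteq\psi_\Sigma\sqsubseteq\beta+z^\top E_\Sigma z$.

Set $\theta=1/(2K(1+\alpha^2))$, and choose a moderate even $t$ with $(1-\theta)^t\le w/2$. By (6),

$$F(z):=\int\psi_\Sigma^t\,d\pi-(1+\theta)^t\beta^t\ \sqsubseteq\ (1+1/\theta)^t\int(z^\top E_\Sigma z)^t\,d\pi.$$

The majorizing tensor has order $2t$ and norm at most $[(1+1/\theta)(1+KtR^2)]^t$. We can estimate $F$, because

$$\int(v^\top\Sigma v)^j\,d\pi=\frac1{(2j-1)!!}\int\langle v,x\rangle^{2j}\,d\nu.$$

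At $z_*$, every target component has $\psi_\Sigma=V:=\alpha^2+\|z_*\|^2\ge1$, whereas $\beta\le(1-2\theta)V$. Therefore

$$F(z_*)\ge V^t\big(w-(1-\theta)^t\big)\ge w/2\ge2^{-t}.$$

Apply Lemma 3 and reverse the sign of its output. This gives a unit $h\in L$ with $a^\top T'h\ge\gamma'$, for a known $\gamma'\in[\ell^{-O(1)},1]$. Consequently $a^\top Th\ge\lambda:=\gamma'\mu$. For $W=\lambda ah^\top$, (10) equals

$$\log(1+\lambda^2)-2\log(1+\lambda\,a^\top Th)\le-\log(1+\lambda^2)\le-\lambda^2/2.\qquad∎$$

Neither lemma requires the points of a cluster to share a covariance. The target enters only through its range and its total weight, and the other clusters enter only through Lemma 1(a) and (c). This is why no geometric condition on the arrangement appears.

## 5 Recovery Guarantees

We now repeat the trials and discard wrong outputs. Alternating refinement with pruning follows Diakonikolas & Kane (2020) and Cao et al. (2026).

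**Proposition 1.** *Assume the model of Section 2, with all $d_k\ge q$ and $p>q$, and let $0<\epsilon\le\Delta/3$. Using $\exp(\ell^{O(1)})\log^2(1/\epsilon)$ points and operations, we can compute a list of $q$-dimensional subspaces. With probability at least $1-N^{-3}$, its members correspond one-to-one to the $S_k$ of dimension $q$, each within distance $\epsilon$. If $p\le q$, the same holds with the cost multiplied by $(N^{O(1)}/\epsilon)^{q+1-p}$.*

*Proof.* Run rounds $i=1,\dots,I$, where $I=\lceil\log_2(1/\epsilon)\rceil$. After round $i$, the list will have at most $m$ members, and every target will be within $2^{-i}$ of a member. Put $\epsilon_i=2^{-i}N^{-5}$.

*Refinement.* For each target, a trial finds a candidate within distance $\epsilon_i$. In round 1, it uses Lemma 4 and then Lemma 5 a moderate number of times. In a later round, it guesses a list member within distance $2^{1-i}\le1/2$ of the target. There $\Psi\le2\rho^2$, so it must reduce $\Psi$ only by a factor $N^{O(1)}$ to reach $\epsilon_i^2$. This again takes a moderate number of applications of Lemma 5. Throughout, $\Psi$ is known up to a factor $N^{O(1)}$, so $\xi$ can be guessed.

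Repeat the trial $\exp(\ell^{O(1)})\log(2I)$ times. Except with probability $N^{-3}/(2I)$, every target then has a candidate within $\epsilon_i$.

*Verification.* For every candidate $L$, apply Lemma 1 with $\xi=1/\epsilon_i$. Estimate the masses to within $w/4$, with total failure probability $N^{-3}/(2I)$. Keep $L$ if its estimate is at least $3w/4$.

By Lemma 1(b), every candidate within $\epsilon_i$ of a target survives. By Lemma 1(d), every survivor satisfies

$$\|Q_LP_{S_k}\|_{\rm op}\le6N^2\epsilon_i<1$$

for some $k$. This forces $d_k=q$, and it gives $\rho(L,S_k)\le N^3\epsilon_i$.

*Pruning.* Keep a maximal set of survivors with pairwise distances greater than $2N^3\epsilon_i$. Distinct members are then within $N^3\epsilon_i$ of distinct targets. Every target is within $(2N^3+1)\epsilon_i\le2^{-i}$ of a member. After the last round the correspondence is a bijection, since $2\epsilon<\Delta$.

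The total cost is $\exp(\ell^{O(1)})\,I\log^2(2I)$, which is within the stated bound. We only need values $\xi\le2N^5/\epsilon$, so Lemma 1(e) gives the claim for $p\le q$. ∎

The procedure tolerates a small amount of noise. Suppose independent $\mathcal N(0,\lambda I)$ noise of known variance is added to each $y_j$. Since $\|c\|=\xi$ in Lemma 1, the mean of each moment estimator is multiplied by the known factor $e^{-\lambda\xi^2/2}$. Proposition 1 therefore remains true for $\sqrt\lambda\le\epsilon N^{-5}$.

Returning to noiseless data, we can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume the Gaussian model of Section 2, with any distinct subspaces of dimensions at most $r$, and with $p\ge r+1$. Let $0<\epsilon\le\Delta/3$ and*

$$n\ \ge\ \exp\big((\kappa\log N)^C\big)\log^2(1/\epsilon).$$

*Given $\kappa$, $N$, $\epsilon$ and the observations, an algorithm using at most $nN^C$ operations returns, with probability at least $1-1/N$:*

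1. *the number of clusters, their dimensions, and the exact partition of all $n$ points;*
2. *subspaces $\widehat S_k$ with $\rho(\widehat S_k,S_k)\le\epsilon$ for every $k$, up to relabelling;*
3. *points $\widehat x_j$ with $\|\widehat x_j-x_j\|\le\epsilon$ for every $j$.*

*Proof.* We assign labels by a residual test, as in matched subspace detection (Balzano et al., 2010). Let $U_k$ be an orthonormal basis of $S_k$, and put $B=(nN/\epsilon)^{c_1}$ for a large constant $c_1$. Let $\mathcal E$ be the event that, for all $j$ and $k$,

$$\|A_j\|,\ \|x_j\|\le B,\qquad\sigma_{\min}(A_jU_k)\ge1/B,$$

$$\operatorname{dist}(y_j,A_jS_k)\ge1/B\quad\text{whenever }k\ne k_j\text{ and }d_k\le d_{k_j}.$$

We claim that $\Pr(\mathcal E)\ge1-N^{-2}$. The first line follows from Markov's inequality, (2), (3) and a union bound.

For the second line, the distance has the law of $\operatorname{dist}(D_jx_j,D_jS_k)$ times an independent chi variable with $p-d_k\ge1$ degrees of freedom. Also $\|Q_{S_k}P_{S_{k_j}}\|_{\rm op}\ge\Delta/\sqrt d$, whether the two dimensions are equal or not. The distance therefore stochastically dominates $\Delta|g_1g_2|/(\kappa\sqrt d)$, for independent standard Gaussians $g_1,g_2$. The bound $\Pr[|g_1g_2|\le u]\le2\sqrt u$ and a union bound prove the claim.

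Suppose $\mathcal E$ holds and $\rho(L,S_k)\le B^{-6}$. Then $L$ has an orthonormal basis $U$ with $\|U-U_k\|\le2B^{-6}$, and $\sigma_{\min}(A_jU)\ge1/(2B)$. Put $\widehat u_j=(A_jU)^\dagger y_j$, which has norm at most $2B^3$.

- If $k_j=k$, then $\operatorname{dist}(y_j,A_jL)\le2B^{-4}$ and $\|U\widehat u_j-x_j\|\le6B^{-3}\le\epsilon$.
- If $k_j\ne k$ and $d_{k_j}\ge d_k$, then $\operatorname{dist}(y_j,A_jL)\ge B^{-1}-4B^{-2}>1/(2B)$.

So, among points whose clusters have dimension at least $d_k$, the threshold $1/(2B)$ identifies cluster $k$ exactly. This holds for all such $L$ at once, including those computed from the data.

Split the data into $p-1$ batches of nearly equal size. For $q=1,\dots,p-1$, apply Proposition 1 with accuracy $B^{-6}$ to the unlabelled points of batch $q$. For each returned subspace, label and reconstruct every unlabelled point, in any batch, that passes the threshold test. Stop when no point remains.

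To analyze stage $q$, apply Proposition 1 to the points of batch $q$ whose true clusters have dimension at least $q$. These are independent draws from the model restricted to those clusters. If any such cluster exists, a Chernoff bound shows that there are at least $n/(4N^2)$ such points, except with probability $N^{-3}$. For large $C$, this exceeds the required $\exp(\ell^{O(1)})\log^2B$.

On $\mathcal E$ and the success of all earlier stages, these are exactly the points the algorithm uses. Induction on $q$ proves all three conclusions. The failure probability is at most $N^{-2}+2N\cdot N^{-3}\le1/N$. The calls to Proposition 1 and the residual tests together cost $nN^{O(1)}$ operations. ∎

If $\kappa$ is polylogarithmic in $md$ and the cluster weights are inverse-polynomial, the required number of points and the corresponding running time are quasi-polynomial in $md$. This remains true when the subspaces are only $\exp(-\mathrm{poly}(md))$ apart.

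## 6 Learning from Fewer Measurements

When $p\le r$, individual points can no longer be labelled with certainty in general. The subspaces can still be learned, and we can determine the price.

**Theorem 2.** *Assume the Gaussian model of Section 2, with all $d_k=r$ and $1\le p\le r$.*

*(i) For $0<\epsilon\le\Delta/3$, all subspaces can be recovered to distance $\epsilon$, with probability at least $1-1/N$, using*

$$\exp\big((\kappa\log N)^C\big)\,(N^C/\epsilon)^{r+1-p}\log^2(1/\epsilon)$$

*points and operations.*

*(ii) Let $p<r$ and $m\ge(4r)^4$. There are two arrangements of $m$ subspaces, with $d=r+1$, $\kappa=1$, equal weights and $\Delta\ge2/m$, for which the following holds. Any estimator that recovers each arrangement to distance $1/(3m)$ with probability at least $2/3$ needs*

$$n\ge\tfrac19\,m^{(r-p)/8}.$$

*Proof.* Part (i) is Proposition 1 with $q=r$.

Part (ii) uses moment matching, a standard source of lower bounds for mixtures (Moitra & Valiant, 2010). Here the directions shared by all clusters act as noise. Write $\mathbb R^d=\mathbb R^{r-1}\oplus\mathbb R^2$, let $u_\vartheta=(\cos\vartheta,\sin\vartheta)$, and put

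$$S_\vartheta=\mathbb R^{r-1}\oplus\mathbb Ru_\vartheta,\qquad\Gamma=P_{S_\vartheta},\qquad D=I.$$

The first arrangement uses the angles $\pi k/m$ for $0\le k<m$. The second shifts them by $\pi/(2m)$. Since $\rho(S_\vartheta,S_{\vartheta'})=|\sin(\vartheta-\vartheta')|$, distances are at least $2/m$ within an arrangement and at least $1/m$ between the two. An accurate estimator therefore distinguishes them.

Split $A=[A_0,A_1]$ according to the two summands. Put $h=r-p$ and $b=\sqrt m-1$. Call $A$ *masking* if $A_1A_1^\top\preceq bA_0A_0^\top$.

*Most matrices are masking.* For a column $a$ of $A_1$, the variable $a^\top(A_0A_0^\top)^{-1}a$ is distributed as a ratio $\chi_p^2/\chi_h^2$ of independent chi-squared variables. To see this, rotate $a$ to the first axis and use the distance from the first row of $A_0$ to the span of the others. If $A$ is not masking, one of the two ratios exceeds $b/2$. Since $\Pr[\chi_h^2\le u]\le u^{h/2}$ and $\mathbb E(\chi_p^2)^{h/2}\le(p+h)^{h/2}$,

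$$\Pr[A\text{ is not masking}]\le2(2r/b)^{h/2}\le2m^{-h/8}.$$

*Masking matrices hide the arrangement.* Given a masking $A$, we can generate $y$ as $A_1v$ plus independent noise of covariance $A_0A_0^\top-A_1A_1^\top/b$, where $v\sim\mathcal N(0,u_\vartheta u_\vartheta^\top+I/b)$. It thus suffices to compare the two mixtures of $v$.

After rescaling, $v$ has variance 1 along $u_\vartheta$ and variance $1-\alpha$ across it, where $\alpha=1-m^{-1/2}$. Let $f_\vartheta$ be its density relative to $\mathcal N(0,I_2)$. A Gaussian integral gives

$$\langle f_\vartheta,f_{\vartheta'}\rangle_{L^2}=\big(1-\alpha^2\cos^2(\vartheta-\vartheta')\big)^{-1/2}=\sum_{j\ge0}c_j\alpha^{2j}\cos^{2j}(\vartheta-\vartheta'),$$

with $0<c_j\le1$. The two angle grids give the same average to every trigonometric polynomial in $2\vartheta$ of degree below $m$. So all terms with $j<m$ cancel in the squared $L^2$ distance between the mixtures. That squared distance is at most $4\alpha^{2m}/(1-\alpha^2)\le4\sqrt m\,e^{-2\sqrt m}$.

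The total variation distance is therefore at most $m^{1/4}e^{-\sqrt m}$. This is at most $m^{-h/8}$, because $1\le h\le m^{1/4}/4$ and $\log m\le4m^{1/4}$.

Altogether, the two laws of one observation are within $3m^{-h/8}$ in total variation. Distinguishing them with probability $2/3$ from $n$ observations requires $3nm^{-h/8}\ge1/3$. ∎

For the parameters of part (ii), part (i) with $N=m$ uses $\exp((\log m)^C)\,m^{O(r-p)}$ points. The worst-case number of points is thus $m^{\Theta(r-p)}$ once $r-p\ge(\log m)^C$. In particular, a quasi-polynomial guarantee over all arrangements must use a number of measurements within a polylogarithmic additive term of $r$.

## 7 Conclusions

For well-conditioned Gaussian data and measurements, $r+1$ measurements per point suffice to cluster any arrangement of subspaces exactly in quasi-polynomial time. The spare measurement makes it possible to magnify the data around a candidate subspace at any scale. Without it, the cost grows polynomially with each measurement removed.

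The result has clear limits. The exponents are large, and the algorithm is not the EM procedure of Wipf et al. (2016). The measurement model does not cover missing entries or the deterministic matrices of their reflectance application. The condition number enters the exponent polynomially. Whether that dependence can be made logarithmic, and when polynomial time is possible at $p=r+1$, are not settled here.
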